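# Parameter Independence in Chain Graphs: The Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regular Gaussian distributions on chain graphs in the sense of Lauritzen, Wermuth and Frydenberg. Equivalent chain graphs are known to have the same number of parameters. We show that, in the parameterization of Peña (2010), they even induce the same Lebesgue measure on their common model. For every equivalence class, we then find all the densities with respect to this measure that make the conditional distributions of the components independent in every graph of the class. They are products of Wishart-type kernels and of arbitrary functions of certain groups of parameters, which can be read off a canonical member of the class. No positivity or smoothness is assumed. It follows that parameter independence characterizes the normal–$G$-Wishart laws on every connected undirected graph with at least three nodes and no bridge, and that the axioms of Geiger and Heckerman extend the BGe score to all chain graphs in exactly one way.

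## 1. Introduction

Our subject is the set $\mathcal N(G)$ of regular Gaussian distributions that factorize with respect to a Lauritzen–Wermuth–Frydenberg chain graph $G$. Peña (2010) parameterizes this set component by component, proves that Lebesgue-almost all of its members are faithful to $G$, and shows that equivalent graphs have equally many parameters. His measure is defined through $G$, whereas $\mathcal N(G)$ depends only on the equivalence class of $G$. We ask whether the measure depends on the graph chosen from the class. More generally, which ways of drawing a member of $\mathcal N(G)$ at random amount to drawing one conditional distribution per component independently, *whichever* graph of the class is used? We prove that the measure does not depend on the graph (Theorem 3.1). We answer the second question for every class and every law that has a density (Theorem 4.1).

The closest earlier result is that of Geiger and Heckerman (2002), who treat the class of complete graphs. For three or more variables and positive densities, they show that only the normal–Wishart laws qualify. For two variables, they note that an arbitrary function of the off-diagonal precision entry may appear. Massam and Wesołowski (2004) prove a related characterization for trees with non-random edge parameters, and Massam and Wesołowski (2016) treat discrete decomposable models. The independence properties of the conjugate priors themselves are known for decomposable graphs (Dawid and Lauritzen, 1993), general undirected graphs (Roverato, 2002) and acyclic directed graphs (Ben-David et al., 2011). On a decomposable graph, a converse can be approached clique by clique through the theorem of Geiger and Heckerman. We know of no converse for non-decomposable graphs or for general chain graphs.

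Our result has two main consequences.

- The $G$-Wishart law is the usual prior for undirected Gaussian models, and it is usually chosen for its conjugacy. We show that parameter independence forces it on every connected graph with at least three nodes and no bridge, decomposable or not. Each bridge contributes exactly one free function.
- Geiger and Heckerman derive their score for acyclic directed graphs from equivalence, independence and modularity assumptions. Their argument reads every local prior off a complete graph, and this cannot be done for a component with missing internal edges. We show that the same assumptions nevertheless determine the priors of all chain graphs, and that they are consistent (Theorem 5.1).

Section 2 fixes the terminology and states the results that we quote. Section 3 compares the parameterizations of equivalent graphs. Section 4 contains the classification, and Section 5 applies it to modular families of priors. Section 6 concludes.

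## 2. Preliminaries

All graphs are simple and have node set $V=\{1,\dots,N\}$. A *chain graph* (CG) has undirected edges and arrows. Its *components* are the connected components of its undirected part, and they must admit a *well-ordering*, in which every arrow goes from an earlier component to a later one. We write $Pa_G(I)$, or $Pa(I)$, for the set of parents of the nodes in $I$. A node is adjacent to a set if it is adjacent to some node of the set. If $I$ is a subset of a component, the *parts* of $I$ are the connected components of the subgraph induced by $I$. A path is *chordless* if no two non-consecutive nodes on it are adjacent. A *complex* is a chordless path $a\to c-\cdots-c'\leftarrow b$, possibly with $c=c'$.

Two CGs $G$ and $H$ are *equivalent* if $\mathcal N(G)=\mathcal N(H)$, and $[G]$ denotes the class of $G$. We say that $H\in[G]$ *refines* $G$ if every arrow of $G$ is an arrow of $H$. We use two facts about equivalence.

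- Two CGs are equivalent iff they have the same adjacencies and complexes (Frydenberg, 1990a, Theorem 5.6; Peña, 2010, Corollary 5.1).
- Every class has a member, its *largest CG*, that all the members refine (Frydenberg, 1990a, Proposition 5.7).

We also use two characterization theorems.

- **Letac and Wesołowski (2000, Theorem 4.1).** Let $X$ and $Y$ be independent, positive and non-degenerate. Suppose that $X+Y$ is independent of $1/X-1/(X+Y)$. Then there are $q,r,r'>0$ such that $X$ has density proportional to $x^{-q-1}e^{-rx-r'/x}$, and $Y$ is gamma with shape $q$ and rate $r$. A change of variables then shows that $1/X-1/(X+Y)$ is gamma with the same shape $q$.
- **Darmois and Skitovich** (see Kagan, Linnik and Rao, 1973, Chapter 3). Let $X$ and $Y$ be independent. If $a_1X+a_2Y$ and $b_1X+b_2Y$ are independent for non-zero reals $a_1,a_2,b_1,b_2$, then $X$ and $Y$ are Gaussian. Projecting on each direction extends this to random vectors.

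The connection between the first of these and the Schur complements of a Wishart matrix is not ours; see Butler (1998) and Massam and Wesołowski (2006).

Finally, we need a standard fact about Pexider's equation, which is proved in Appendix A. All functions are measurable, and "a.e." refers to Lebesgue measure.

**Lemma 2.1.** *Let $O\subseteq\mathbb R^2$ be open and connected. If real functions satisfy $f(x+y)=g(x)+h(y)$ a.e. on $O$, then $f$ agrees a.e. with an affine function on $\{x+y:(x,y)\in O\}$.*

## 3. Parameterization of equivalent chain graphs

In this section, we describe how the parameters change within an equivalence class.

Let $p\in\mathcal N(G)$ have mean $\mu$ and precision matrix $\Omega$. For a component $B$, let $K$ and $\Theta$ be the blocks $(B,B)$ and $(B,Pa(B))$ of the precision matrix of $p(x_{B\cup Pa(B)})$. By Peña (2010, Lemma 3.1), $\mu$ and these blocks parameterize $\mathcal N(G)$ bijectively. The only constraints are that each $K$ is positive definite and that the entries indexed by distinct non-adjacent nodes vanish. Let $\lambda_G$ be Lebesgue measure in these parameters, regarded as a measure on $\mathcal N(G)$.

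It is convenient to treat the intercept as a parent. Add a coordinate $x_0=1$, put $P=Pa(B)\cup\{0\}$, and append to $\Theta$ the column $\Theta_{B,0}=-K\mu_B-\Theta_{B,Pa(B)}\mu_{Pa(B)}$. We call $\theta_B=(K,\Theta)$ the *mechanism* of $B$, because it codes the conditional distribution

$$
p(x_B\mid x_{Pa(B)})=\frac{\det(K)^{1/2}}{(2\pi)^{|B|/2}}\,e^{-\frac12x^TQ(\theta_B)x},
\qquad
Q(\theta_B)=\begin{pmatrix}K&\Theta\\ \Theta^T&\Theta^TK^{-1}\Theta\end{pmatrix}.
\tag{3.1}
$$

Here $Q(\theta_B)$ is padded with zeros so as to be indexed by $V\cup\{0\}$. The mechanisms of the components range over a product of open sets. Let $\nu_G$ be Lebesgue measure in their free entries. The passage from $\mu$ to the new columns is block triangular, with absolute Jacobian $\prod_B\det K=\det\Omega$. Hence

$$
\nu_G=\det(\Omega)\,\lambda_G. \tag{3.2}
$$

For a real $c$ and a symmetric matrix $D$ indexed by $V\cup\{0\}$, define the *Wishart kernel*

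$$
w_{c,D}(\theta_B)=\det(K)^c\exp\{-\tfrac12\operatorname{tr}(DQ(\theta_B))\}.
$$

For $C\subseteq B$, let $\theta_C$ denote the rows of $(K,\Theta)$ indexed by $C$. If $A=B\setminus C$, then $\theta_C$ codes $p(x_C\mid x_{A\cup Pa(B)})$ as in (3.1). The distribution $p(x_A\mid x_{Pa(B)})$ is coded by the Schur complement

$$
\theta^A=(K_{AA},\Theta_{AP})-K_{AC}K_{CC}^{-1}(K_{CA},\Theta_{CP}). \tag{3.3}
$$

Completing the square gives $Q(\theta_B)=Q(\theta^A)+Q(\theta_C)$, and the determinants multiply. Therefore

$$
w_{c,D}(\theta_B)=w_{c,D}(\theta^A)\,w_{c,D}(\theta_{B\setminus A}). \tag{3.4}
$$

We call $A\subseteq B$ *initial* if the following holds for every part $C$ of $B\setminus A$: whenever distinct nodes $u\in A$ and $t\in A\cup Pa(B)$ are both adjacent to $C$, they are adjacent to each other. An equivalent condition is:

(C) $A$ contains the interior of every chordless path that starts in $A$, ends in $A\cup Pa(B)$ and has its interior in $B$.

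Indeed, if $u,t$ violate the definition, then a shortest path between them through $C$ violates (C). If a path violates (C), then the two nodes flanking a maximal stretch of it in $B\setminus A$ violate the definition. By (C), intersections of initial sets are initial.

To *split* $B$ at an initial set $A$ is to direct all the edges between $A$ and $B\setminus A$ away from $A$. This is essentially the operation of Studený, Roverato and Štěpánová (2009), and the condition on $A$ is a conditional form of collapsibility (Frydenberg, 1990b).

**Lemma 3.1.** *Let $G'$ result from splitting a component $B$ of $G$ at an initial set $A$. Then $G'$ is a CG equivalent to $G$. Its mechanisms inside $A$ and $B\setminus A$ are given by $\theta^A$ and $\theta_{B\setminus A}$. The map $\theta_B\mapsto(\theta^A,\theta_{B\setminus A})$ is a bijection onto the product of their parameter spaces, and it preserves Lebesgue measure.*

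*Proof.* Replacing $B$ in a well-ordering by the parts of $A$, followed by those of $B\setminus A$, shows that $G'$ is a CG.

Put $C=B\setminus A$. The matrix $K_{CC}^{-1}$ is block diagonal over the parts of $C$. So the entry $(u,t)$ of the subtracted term in (3.3) vanishes unless $t=0$, or $u$ and $t$ are adjacent to a common part. Since $A$ is initial, only free entries are altered. Moreover, $K$ is positive definite iff $K_{CC}$ and its Schur complement are.

Thus the map keeps $\theta_C$ and translates the other free entries by a function of $\theta_C$. It is a measure-preserving bijection onto the stated product. It does not change the distribution coded, so $\mathcal N(G')=\mathcal N(G)$. ∎

**Lemma 3.2.** *Let $H$ refine $G$. Let $E_1,\dots,E_m$ be the components of $H$ inside a component $B$ of $G$, listed according to a well-ordering of $H$. Then:*

1. *Each set $E_1\cup\dots\cup E_k$ is initial in $B$.*
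2. *$H$ is obtained from $G$ by a sequence of splits.*
3. *The mechanism of $B$ in $G$ determines, and is determined by, the mechanisms of $E_1,\dots,E_m$ in $H$.*

*Proof.* Suppose that $A=E_1\cup\dots\cup E_k$ is not initial. Then there is a chordless path from some $u\in A$ to some $t\in A\cup Pa_G(B)$ with non-empty interior in $B\setminus A$. In $H$, both end edges point into the interior, so a subpath is a complex of $H$. This is also a complex of $G$, and so both of its ends lie outside $B$. But $t$ is the only node of the path that can lie outside $B$. This proves the first claim.

If $m>1$, splitting $B$ at $E_1$ gives a graph with more arrows that $H$ still refines. The other claims follow by induction and Lemma 3.1. ∎

**Theorem 3.1.** *If $G$ and $H$ are equivalent, then $\nu_G=\nu_H$ and $\lambda_G=\lambda_H$.*

*Proof.* Both graphs refine the largest CG of their class. Apply Lemmas 3.1 and 3.2, and then (3.2). ∎

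**Remark 3.1.** The theorem depends on the parameterization. For centered distributions, Lebesgue measure in the regression coefficient and the residual variances is $d\Sigma/\Sigma_{11}$ for $1\to2$, but $d\Sigma/\Sigma_{22}$ for $2\to1$.

## 4. Parameter independence in chain graphs

A *prior* is a probability measure on $\mathcal N(G)$ that has a density with respect to $\nu_G$. By Peña (2010, Theorem 4.2), every prior is concentrated on the distributions faithful to $G$. A prior has *parameter independence for $H\in[G]$* if the mechanisms of the components of $H$ are mutually independent under it. We call it *class independent* if this holds for every $H\in[G]$.

The theorem at the end of this section lists the class independent priors. We begin by constructing the member of the class in terms of which it is stated.

A node $v$ of a component $B$ is a *root* if $Pa(v)=Pa(B)$. Let $W$ denote the set of roots of $B$, so that $W=B$ when $B$ has no parents. Three observations follow from the definition of an initial set.

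- Every complete subset of $W$ is initial.
- If $A$ is initial and $C$ is a part of $B\setminus A$, then $B\setminus C$ is initial.
- If $A$ is initial and non-empty, then $Pa(A)=Pa(B)$. This is because every part of $B\setminus A$ has a neighbor in $A$, and that neighbor is adjacent to all the parents of the part.

**Lemma 4.1.** *Among the non-empty initial subsets of $B$ that contain $W$, there is a smallest one, $B^\circ$. If $A$ is a non-empty initial set and $C$ is a part of $B\setminus A$ that meets $B^\circ$, then every node of $A$ adjacent to $C$ is a root.*

*Proof.* Let $B^\circ$ be any minimal set of the stated kind. For the second claim, it suffices to show that every node of $Pa(B)$ is adjacent to $C$. This holds if $C$ contains a root. By the third observation, it also holds if $C\supseteq B^\circ$. In the remaining case, $B^\circ\cap(B\setminus C)$ is a non-empty initial set that contains $W$ and is smaller than $B^\circ$, which is impossible.

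Let $A$ be another minimal set. By minimality, $A\cap B^\circ$ is empty, and so $W$ is empty. A part of $B\setminus A$ meeting $B^\circ$ has a neighbor in $A$, and we have just shown that this neighbor is a root. This contradiction proves uniqueness. ∎

Start from the largest CG of $[G]$. As long as some component $B$ differs from $B^\circ$, split it at $B^\circ$. Splits in different components do not affect one another, so the process ends in a uniquely determined graph $G^*\in[G]$. We call it the *core graph* of the class.

**Lemma 4.2.** *For every $H\in[G]$, some member of $[G]$ refines both $H$ and $G^*$.*

*Proof.* The graph $H$ refines the largest CG. By induction along the construction of $G^*$, it suffices to prove the following: if $H$ refines $F$, and $F'$ results from splitting a component $B$ of $F$ at $B^\circ$, then $H$ and $F'$ have a common refinement.

Let $E\subseteq B$ be a component of $H$ that meets $B^\circ$. Let $A$ be the union of the components of $H$ inside $B$ that precede $E$. By Lemma 3.2, $A$ is initial in $B$. The parents of $E$ in $H$ lie in $A\cup Pa_F(B)$. Those in $A$ are adjacent to the part of $B\setminus A$ containing $E$, so they are roots of $B$ by Lemma 4.1. Therefore

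$$Pa_H(E)\subseteq B^\circ\cup Pa_F(B).$$

This has two consequences. First, no arrow of $H$ goes from $B\setminus B^\circ$ to $B^\circ$. Second, condition (C) for $B^\circ$ in $F$ implies condition (C) for the subset $E\cap B^\circ$ of $E$ in $H$.

Split every such $E$ at $E\cap B^\circ$. The resulting graph refines $H$, and all its edges between $B^\circ$ and $B\setminus B^\circ$ point away from $B^\circ$. So it also refines $F'$. ∎

For the rest of this section, $B$ is a component of $G^*$, so that $B^\circ=B$. We call $B$ *rigid* if it has at most one root. A rigid component has no initial subsets other than $\emptyset$ and $B$. Indeed, if $W=\emptyset$ this is what $B^\circ=B$ says, and if $W=\{v\}$ then $B=B^\circ=\{v\}$. We call $B$ *flexible* if it has two or more roots. For a flexible component we define two kinds of objects.

- A *root bridge* is an edge between two roots whose removal disconnects $B$. Its parameter is the corresponding entry $K_e$ of $K$.
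- A *cell* is a class of the following equivalence relation on $B\setminus W$: two nodes are related if they lie in the same part of $B\setminus T$ for every complete $T\subseteq W$. The parameters of a cell $R$ are the rows $\theta_R$.

Adjacent nodes of $B\setminus W$ lie in the same cell, so these groups of parameters are disjoint.

**Lemma 4.3.** *Let $B$ be flexible, and let $A\subseteq B$ be initial and non-empty.*

1. *Every part of $B\setminus A$ contains a root.*
2. *Every cell lies in $A$ or in $B\setminus A$.*
3. *The parameters of the cells and root bridges contained in $A$ occur unchanged among the entries of $\theta^A$. Those of the other cells and root bridges are entries of $\theta_{B\setminus A}$.*

*Proof.* Let $C$ be a part of $B\setminus A$. If $C$ had no root, then $B\setminus C$ would contradict $B^\circ=B$.

The set $T$ of nodes of $A$ adjacent to $C$ is complete, and it consists of roots by Lemma 4.1. As $C$ is a part of $B\setminus T$, each cell is contained in $C$ or disjoint from it. This gives the second claim.

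A cell inside $A$ has no neighbor in $B\setminus A$, so (3.3) does not alter its rows. The ends of a root bridge inside $A$ cannot be adjacent to a common part of $B\setminus A$, so (3.3) does not alter its entry either. The last assertion is clear. ∎

In the next two lemmas, $B$ is flexible and $\theta_B$ is random, with a density $\pi_B$ such that

$$
\theta^A\text{ and }\theta_{B\setminus A}\text{ are independent for every initial }A\subseteq B. \tag{4.1}
$$

We shall need to know that certain rational functions of $K$ are non-zero a.e. It suffices to evaluate them at a *test matrix*, by which we mean a $K$ with negative entries on all edges and a strictly dominant positive diagonal. By the Neumann series, $K_{CC}^{-1}$ then has positive entries for every connected $C$.

**Lemma 4.4.** *There are $c$ and $D$ such that, for every root $v$, the density of $\theta^{\{v\}}$ is proportional to $w_{c,D}$.*

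*Proof.* For a root $v$, write $\tau_v=(K_{vv},\Theta_{vP})$ and $\theta^{\{v\}}=(\kappa_v,\xi_v)\in(0,\infty)\times\mathbb R^P$. By (4.1), $(\kappa_v,\xi_v)$ is independent of the collection of all the parameters outside $\tau_v$.

Fix distinct roots $u$ and $v$, adjacent or not. Let $Y$ collect the parameters outside $\tau_u$ and $\tau_v$. Formula (3.3) makes sense for any subset of $B$, and we write

$$
\theta^{\{u,v\}}=\left(\begin{pmatrix}a_u&b\\ b&a_v\end{pmatrix},\begin{pmatrix}\alpha_u^T\\ \alpha_v^T\end{pmatrix}\right).
$$

Here $b$ is a function of $Y$, while $(a_u,\alpha_u)$ and $(a_v,\alpha_v)$ are translates of $\tau_u$ and $\tau_v$ by functions of $Y$. Since $b=0$ iff $(K^{-1})_{uv}=0$, a test matrix shows that $b\ne0$ almost surely. Taking one more Schur complement gives

$$
\kappa_u=a_u-\frac{b^2}{a_v},\quad \xi_u=\alpha_u-\frac b{a_v}\alpha_v,\qquad
\kappa_v=a_v-\frac{b^2}{a_u},\quad \xi_v=\alpha_v-\frac b{a_u}\alpha_u.
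$$

We condition on a value of $Y$ outside a set of probability zero. Then $(a_u,\alpha_u,a_v,\alpha_v)$ has a density. The pair $(\kappa_u,\xi_u)$ keeps its unconditional law and is independent of $(a_v,\alpha_v)$. The same holds with $u$ and $v$ exchanged.

**Step 1.** We find the laws of $\kappa_u$ and $\kappa_v$. The independent variables $b^2/a_v$ and $\kappa_u$ have sum $a_u$. This sum is independent of $a_v/b^2-1/a_u=\kappa_v/b^2$. By the theorem of Letac and Wesołowski, $\kappa_u$ and $\kappa_v$ are gamma with a common shape $q$, and $(\kappa_u,a_v)$ has a positive density on $(0,\infty)^2$. The identity

$$
\frac1{\kappa_v}=\frac1{a_v}+\frac{b^2}{a_v^2\,\kappa_u} \tag{4.2}
$$

shows that $(\kappa_u,a_v)\mapsto(\kappa_u,\kappa_v)$ is a diffeomorphism of $(0,\infty)^2$. So $(\kappa_u,\kappa_v)$ also has a positive density there.

**Step 2.** We now condition on $(a_u,a_v)$ as well. Then $\xi_u$ is independent of $\alpha_v$, and $\xi_v$ is independent of $\alpha_u$. Moreover,

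$$
\alpha_u=\xi_u+\frac b{a_v}\alpha_v,\qquad \xi_v=-\frac b{a_u}\xi_u+\frac{\kappa_v}{a_v}\alpha_v. \tag{4.3}
$$

By the theorem of Darmois and Skitovich, all these vectors are Gaussian. They are regular because they have densities. The conditional law of $\xi_u$ depends on $\kappa_u$ alone. Write its mean as $\kappa_um_u(\kappa_u)$ and its covariance matrix as $\kappa_uS_u(\kappa_u)$, and do likewise for $v$.

Computing $\operatorname{Cov}(\xi_u,\xi_v)$ from (4.3), and again with $u$ and $v$ exchanged, gives

$$
\frac{\kappa_u}{a_u}S_u(\kappa_u)=\frac{\kappa_v}{a_v}S_v(\kappa_v).
$$

Both scalar factors equal $1-b^2/(a_ua_v)$. So, by Step 1, $S_u(\kappa_u)=S_v(\kappa_v)$ a.e. on $(0,\infty)^2$. Hence both functions are a.e. equal to one constant positive definite matrix $S$.

**Step 3.** We show that $m_v$ is constant. Take conditional means in the second equation of (4.3) and divide by $\kappa_v$. Since the conditional mean of $\alpha_v$ depends only on $a_v$, so does

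$$m_v(\kappa_v)+\frac b{a_v}m_u(\kappa_u).$$

Let $f(t)$ and $g(s)$ be corresponding coordinates of $m_v(1/t)$ and $m_u(1/s)$. Put $x=1/a_v$ and $s=1/\kappa_u$. By (4.2), there is a function $n$ with

$$
f(x+b^2x^2s)+bx\,g(s)=n(x)\qquad\text{for a.e. }x,s>0.
$$

Subtract half of this identity from the same identity at $(x/2,s)$, and put $t=x+b^2x^2s$. The function $g$ cancels, leaving

$$
f\Big(\frac{t+x}4\Big)=\frac{f(t)}2+n(x/2)-\frac{n(x)}2\qquad\text{for a.e. }t>x>0.
$$

By Lemma 2.1, $f$ is a.e. affine on $(0,\infty)$. Comparing the coefficients of $t$ shows that its slope is zero.

The roots $u$ and $v$ were arbitrary. So, for each root $v$, the density of $(\kappa_v,\xi_v)$ is proportional to

$$
\kappa^{q-1-|P|/2}\exp\Big\{-r_v\kappa-\frac{(\xi-\kappa m_v)^TS^{-1}(\xi-\kappa m_v)}{2\kappa}\Big\},
$$

where $r_v$ and $m_v$ are constants, and $q$ and $S$ do not depend on $v$. This is $w_{c,D}$ with

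$$
c=q-1-|P|/2,\quad D_{PP}=S^{-1},\quad D_{Pv}=-S^{-1}m_v,\quad D_{vv}=2r_v+m_v^TS^{-1}m_v.
$$

The entries of $D$ that are not fixed by these formulas and symmetry may be set to zero. ∎

**Lemma 4.5.** *There are $c$, $D$ and non-negative functions $g_R$, $g_e$ such that, a.e.,*

$$
\pi_B(\theta_B)=w_{c,D}(\theta_B)\prod_{R\text{ cell}}g_R(\theta_R)\prod_{e\text{ root bridge}}g_e(K_e). \tag{4.4}
$$

*Proof.* Take $c$ and $D$ from Lemma 4.4, and put $\varphi=\pi_B/w_{c,D}$. By (4.1), Lemma 3.1 and (3.4), every initial set $A$ gives a factorization

$$
\varphi(\theta_B)=\varphi_1(\theta^A)\,\varphi_2(\theta_{B\setminus A})\quad\text{a.e.} \tag{4.5}
$$

This remains true if $D$ is changed. If the product in (4.5) does not involve some coordinates of $\theta^A$, we may assume that $\varphi_1$ does not involve them: average $\varphi_1$ over those coordinates against a probability density on their range. The same applies to $\varphi_2$.

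**Step 1.** We remove the parameters $\tau_v$. For $A=\{v\}$ with $v\in W$, Lemma 4.4 says that $\varphi_1$ is constant. So $\varphi$ agrees a.e. with a function that does not involve $\tau_v$.

Fix all the parameters outside $(\tau_v)_{v\in W}$. The range of $(\tau_v)_{v\in W}$ is a union of boxes $\prod_{v\in W}\big((k_v,\infty)\times\mathbb R^P\big)$, any two of which overlap. For a.e. choice of the fixed parameters, Fubini's theorem shows that $\varphi$ is a.e. constant on each box, and hence on the union. We may therefore regard $\varphi$ as a function of $\theta_{B\setminus W}$ and of the entries $K_e$ for the edges $e$ between roots.

**Step 2.** We remove $K_{uv}$ for an edge between roots $u$ and $v$ that is not a root bridge. Apply (4.5) with $A=\{u,v\}$, and put $C=B\setminus A$. Write $t=K_{uv}$, and let $y$ denote the other arguments of $\varphi$, which are entries of $\theta_C$. The off-diagonal precision entry of $\theta^A$ is $t+\rho$, where $\rho=-K_{uC}K_{CC}^{-1}K_{Cv}$. By Step 1, we can average out the other entries of $\theta^A$. This gives

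$$
\varphi(t,y)=h(t+\rho)\,\varphi_2(\theta_C)\quad\text{a.e.} \tag{4.6}
$$

The edge lies on a cycle in $B$, so some part of $C$ is adjacent to both $u$ and $v$. By Lemma 4.3, this part contains a root $z$. The entry $K_{zz}$ does not occur on the left of (4.6). On the other hand,

$$
\frac{\partial\rho}{\partial K_{zz}}=(K_{uC}K_{CC}^{-1})_z\,(K_{CC}^{-1}K_{Cv})_z
$$

is non-zero at a test matrix, and hence a.e.

By Fubini's theorem, we can fix the entries of $\theta_C$ other than $K_{zz}$ so that three things hold: $\varphi(\cdot,y)$ is not a.e. zero, (4.6) is valid for a.e. $(t,K_{zz})$, and $K_{zz}\mapsto\rho$ maps some interval diffeomorphically onto an open interval $I$. Then $\varphi_2>0$ for a.e. $K_{zz}$. Consequently, for some positive function $\psi$,

$$
h(t+\rho)=\varphi(t,y)\,\psi(\rho)\qquad\text{for a.e. }(t,\rho)\in\mathbb R\times I.
$$

The indicator of $h(t+\rho)>0$ is thus a.e. a function of $t$. By Lemma 2.1, the indicator of $\{h>0\}$ is a.e. affine on $\mathbb R$, and so $h>0$ a.e. Taking logarithms and using Lemma 2.1 again shows that $h(t)$ is a.e. proportional to $e^{\gamma t}$ for some $\gamma$.

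By (4.6), $e^{-\gamma t}\varphi(t,y)$ does not involve $t$. Subtracting $\gamma$ from $D_{uv}$ and $D_{vu}$ therefore removes $K_{uv}$ from $\varphi$. We do this for each such edge in turn.

**Step 3.** Now $\varphi$ depends only on the parameters of the cells and root bridges. These groups range over a product set: the only constraint is that each $K_{RR}$ be positive definite, since the diagonal entries at the roots may be arbitrarily large. By (4.5) and Lemma 4.3, each non-empty initial set divides the groups into two families, and $\varphi$ is a.e. a product of one function of each family.

Any two groups are put in different families by some initial set. Two cells lie in different parts of $B\setminus T$ for some complete $T\subseteq W$, and the complement of either part is initial. For a root bridge, its two sides are both initial, because each is the complement of a part of $B$ minus one end of the bridge. Every other group is contained in one side, and that side separates it from the bridge.

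Finally, suppose that $\varphi$ is a product over the blocks of a partition of the groups, and also a product over two families. Fix the variables outside one block at a point where the other factors are positive and both factorizations hold a.e. in the remaining variables. This shows that the factor of that block is itself a product over the two families. Repeated refinement gives one factor per group, which is (4.4). ∎

We can now state the main result.

**Theorem 4.1.** *Let $G$ be a CG with core graph $G^*$. A prior on $\mathcal N(G)$ is class independent iff its density with respect to $\nu_G$ is a.e. equal to*

$$\prod_{B\text{ component of }G^*}\pi_B(\theta_B),$$

*where $\pi_B$ is an arbitrary probability density if $B$ is rigid, and a probability density of the form (4.4) if $B$ is flexible. The values of $c$ and $D$ may depend on $B$.*

*Proof.* Let the prior be class independent. Parameter independence for $G^*$ gives the product form. Parameter independence for the graphs obtained from $G^*$ by one split gives (4.1) for each component. Lemma 4.5 then gives (4.4).

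Conversely, let the density have the stated form. Then (4.1) holds for every component of $G^*$. It is trivial for a rigid component. For a flexible one, it follows from (3.4), Lemma 4.3 and Lemma 3.1.

Suppose first that $H$ refines $G^*$. Let $E_1,\dots,E_m$ be its well-ordered components inside $B$, and put $A=E_1\cup\dots\cup E_k$. By Lemma 3.2, $A$ is initial, and $H$ refines the graph obtained by splitting $B$ at $A$. By the same lemma, the mechanisms of $E_1,\dots,E_k$ are functions of $\theta^A$, and those of $E_{k+1},\dots,E_m$ are functions of $\theta_{B\setminus A}$. These two lists are therefore independent for each $k$, so the $m$ mechanisms are mutually independent. Since the $\theta_B$ are independent, the prior has parameter independence for $H$.

For an arbitrary $H\in[G]$, Lemma 4.2 provides a graph $H'$ that refines both $H$ and $G^*$. The mechanisms of $H$ are functions of disjoint sets of mechanisms of $H'$, and hence they are independent. ∎

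Recall that, for an undirected graph $G$, a *$G$-Wishart law* has a density proportional to $\det(\Omega)^{a}\exp\{-\frac12\operatorname{tr}(M\Omega)\}$ in the free entries of $\Omega$ (Roverato, 2002; Atay-Kayis and Massam, 2005). A prior is *normal–$G$-Wishart* if $\Omega$ has such a law and, given $\Omega$, the mean is Gaussian with a fixed center and with precision a fixed multiple of $\Omega$.

**Corollary 4.1.** *Let $G$ be a connected undirected graph with $N\ge2$. A prior is class independent iff its density is a Wishart kernel times one function of $\Omega_e$ for each bridge $e$ of $G$. If $G$ has no bridge, then the class independent priors are exactly the normal–$G$-Wishart laws.*

*Proof.* All the nodes are roots. So $G^*=G$ and there are no cells, which gives the first claim.

Here $\Theta=-\Omega\mu$, and integrability in $\Theta$ requires $D_{00}>0$. Put $m=D_{V0}/D_{00}$ and $M=D_{VV}-D_{00}mm^T$. By (3.2), the measure $w_{c,D}\,\nu_G$ has density

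$$
\det(\Omega)^{c+1/2}e^{-\frac12\operatorname{tr}(M\Omega)}\cdot\det(\Omega)^{1/2}e^{-\frac12D_{00}(\mu-m)^T\Omega(\mu-m)} \tag{4.7}
$$

with respect to $\lambda_G$. This gives the second claim. ∎

**Remark 4.1.** Each kind of factor in Theorem 4.1 occurs.

- On an undirected cycle of any length, only the Wishart kernel is present.
- On an undirected tree, every edge carries a free function.
- The graph $1\to3-4\leftarrow2$ is its own core graph, and all its components are rigid.
- The graph with the path $3-4-5$ and arrows from both $1$ and $2$ to both $3$ and $5$ is its own core graph. The component $\{3,4,5\}$ has roots $3$ and $5$ and the single cell $\{4\}$. Its density is a Wishart kernel times a function of $(K_{34},K_{44},K_{45},\Theta_{40})$.

## 5. Modularity in chain graphs

We now assign a prior $\Pi_G$ to every CG $G$ over $V$. The assumptions of Geiger and Heckerman (2002) carry over as follows.

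- A1. If $G$ and $H$ are equivalent, then $\Pi_G=\Pi_H$.
- A2. $\Pi_G$ has parameter independence for $G$.
- A3. If $B$ is a component of both $G$ and $H$, with the same edges inside it and the same arrows into it, then $\theta_B$ has the same law under $\Pi_G$ and $\Pi_H$.

The first two assumptions make every $\Pi_G$ class independent. The third turns out to eliminate all the free functions of Theorem 4.1, including those of the rigid components.

**Theorem 5.1.** *Let $N\ge3$. A family of priors satisfies A1–A3 iff there are $c>-3/2$ and a positive definite $D$ such that, for every CG $G$,*

$$
\frac{d\Pi_G}{d\nu_G}\ \propto\prod_{B\text{ component of }G}w_{c,D}(\theta_B). \tag{5.1}
$$

*Every such pair $(c,D)$ defines a family of proper priors.*

*Proof.* For a component $B$ of a CG, let $U(B)$ be the following undirected graph on $B\cup Pa(B)$. Keep the edges inside $B$, undirect the arrows into $B$, and make $Pa(B)$ complete. This graph is connected, and $Pa(B)$ is initial in it. Splitting at $Pa(B)$ restores $B$ with its original edges and arrows. We regard a graph on a subset of $V$ as a CG over $V$ by adding isolated nodes.

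**Step 1.** Assume A1–A3. The complete undirected graph has no bridge, so its density is proportional to some $w_{c,D}$ by Corollary 4.1. For this graph, (4.7) is integrable iff $D_{00}>0$, $M$ is positive definite and $c+1/2>-1$. Hence $D$ is positive definite and $c>-3/2$.

Split the complete graph at any set $T$. By A1, A3 and (3.4), the mechanism of $T$ has density proportional to $w_{c,D}$ in every CG in which $T$ is a complete component without parents.

**Step 2.** Let $U$ be a connected undirected graph on a subset of $V$. We claim that its mechanism has density proportional to $w_{c,D}$. Step 1 covers a single node. Otherwise, Theorem 4.1 gives a density $w_{c',D'}\prod_eg_e(K_e)$, where we put $g_e=1$ if $e$ is not a bridge.

Split $U$ at the set $T=\{u,v\}$ of the ends of an edge $e$. By (3.4) and Lemma 4.3, $\theta^T$ has density proportional to $w_{c',D'}\,g_e$. By Step 1, it also has density proportional to $w_{c,D}$. Thus $\log w_{c-c',D-D'}(\theta^T)$ is a function of the off-diagonal precision entry alone.

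Its dependence on the intercept column shows that $D$ and $D'$ agree at $(0,0)$, $(u,0)$ and $(v,0)$. Its dependence on the two diagonal precision entries then shows that they agree at $(u,u)$ and $(v,v)$, and that $c=c'$. What remains is

$$e^{-D'_{uv}K_e}g_e(K_e)\propto e^{-D_{uv}K_e}.$$

Taking all the edges of $U$ proves the claim.

**Step 3.** Let $B$ be a component of any CG. Apply Step 2 to $U(B)$ and split at $Pa(B)$. By A1, A3 and (3.4), $\theta_B$ has density proportional to $w_{c,D}$. Together with A2, this gives (5.1).

**Step 4.** Conversely, let $c>-3/2$ and let $D$ be positive definite. We first check that $w_{c,D}$ is integrable for an undirected graph. By (4.7), it suffices to integrate $\det(\Omega)^{c+1/2}e^{-\operatorname{tr}(M\Omega)/2}$ with $M$ positive definite.

Write $\Omega=\Phi^T\Phi$ with $\Phi$ upper triangular and with positive diagonal. The entries of $\Phi$ on the diagonal and on the edges are coordinates. The Jacobian is $\prod_i2\Phi_{ii}^{n_i+1}$, where $n_i$ counts the neighbors of $i$ that come after $i$ (Roverato, 2002). Also, $\operatorname{tr}(M\Omega)$ is at least a positive constant times the sum of the squares of these coordinates. The exponent of $\Phi_{ii}$ in the integrand is $2c+2+n_i>-1$, so the integral is finite.

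Applying this to $U(B)$, and using (3.4) and Lemma 3.1, shows that

$$I_B(c,D)=\int w_{c,D}(\theta_B)\,d\theta_B$$

is finite for every component $B$ of every CG. So (5.1) defines priors, and they clearly satisfy A2 and A3. By (3.4), the right side of (5.1) is unchanged by splits. Hence A1 follows from Lemma 3.2 and Theorem 3.1. ∎

**Corollary 5.1.** *Let $N\ge3$ and assume A1–A3. Let $x^1,\dots,x^n$ be a sample, with each observation extended by $x_0=1$. The marginal likelihood of a CG $G$ is*

$$
(2\pi)^{-nN/2}\prod_{B\text{ component of }G}\frac{I_B\big(c+n/2,\ D+\sum_lx^l(x^l)^T\big)}{I_B(c,D)}.
$$

*It takes the same value on equivalent CGs. On acyclic directed graphs, it is the BGe score.*

*Proof.* The formula follows from (3.1) and (5.1), and its invariance follows from A1. The BGe score is by definition the marginal likelihood that A1–A3 give for acyclic directed graphs when the complete graphs have a normal–Wishart prior (Geiger and Heckerman, 2002; Kuipers, Moffa and Heckerman, 2014). ∎

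## 6. Conclusions

We have shown that the measure with respect to which Peña (2010) proves faithfulness to be typical belongs to the equivalence class, and not to a particular chain graph. We have also found all the densities with respect to it that have parameter independence throughout a class. This goes beyond the theorem of Geiger and Heckerman (2002) in two ways:

- It covers every equivalence class of chain graphs, rather than the class of complete graphs.
- It does not require the density to be positive.

Three consequences follow:

- Within a component of the core graph, a class independent prior can depart from Wishart form only on rigid components, cells and root bridges.
- On a connected undirected graph with at least three nodes and no bridge, class independence characterizes the normal–$G$-Wishart laws.
- Under modularity, the prior of the complete graph on three or more nodes determines the priors of all chain graphs, and with them a score that is constant on equivalence classes.

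We have not treated laws without a density, or parameter independence for only some members of a class.

## Appendix A

We prove Lemma 2.1. Since $\{x+y:(x,y)\in O\}$ is an open interval, it suffices to argue near $x_0+y_0$ for each $(x_0,y_0)\in O$.

Choose $\varepsilon>0$ so that $O$ contains the square $|x-x_0|<2\varepsilon$, $|y-y_0|<2\varepsilon$. Choose $L$ so large that, within the respective sides of the square, each of the sets $\{|g|>L\}$ and $\{|h|>L\}$ has measure less than $\varepsilon$. For a.e. $t$ with $|t-x_0-y_0|<\varepsilon$, the identity $f(t)=g(x)+h(t-x)$ holds for a.e. $x$ with $|x-x_0|<\varepsilon$. These $x$ form a set of measure $2\varepsilon$, so one of them has $|g(x)|\le L$ and $|h(t-x)|\le L$. Hence $f$ is essentially bounded near $x_0+y_0$.

Now let $\chi_1$ and $\chi_2$ be smooth functions supported close to $x_0$ and $y_0$. For a.e. $y$, the function $x\mapsto f(x+y)$ differs from $g$ by a constant. Since $\int\chi_1'=0$, the integral $\int f(x+y)\chi_1'(x)\,dx$ is a.e. independent of $y$. Therefore

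$$\iint f(x+y)\chi_1'(x)\chi_2'(y)\,dx\,dy=0.$$

So $f''=0$ near $x_0+y_0$ in the sense of distributions, and $f$ is a.e. affine there. ∎
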